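# A Stretched-Exponential Trade-off between Memory and Subproblem Calls in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the memory needed to minimize a concave function on a polytope in $[0,1]^n$, defined by $m$ inequalities with coefficients $0,\pm1$, when the polytope is accessed only by solving linear or convex subproblems over it. Outer approximation needs $mn^{O(1)}$ subproblems and $O(mn)+n^{O(1)}$ bits. We show that saving this memory can be extremely costly. There is a constant $c>0$ such that, for large $m$ and $(\log m)^2\le n\le m^c$, every randomized algorithm keeping at most $m^c$ bits between subproblems needs at least $m^{n^c}$ of them in the worst case. With $m^{1-\epsilon}$ bits, where $0<\epsilon\le1/2$ and $(\log m)^2\le n\le m^{\epsilon/20}$, the number is still superpolynomial. Both bounds hold for a fixed separable quadratic objective and absolute tolerance $1/2$, and neither uses a complexity-theoretic assumption.

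**Key words:** Global optimization, concave minimization, branch-and-bound algorithm, outer approximation, oracle complexity, memory lower bound.

## 1 Introduction

From Tuy's cutting method [20] onward, algorithms for concave minimization have learned about the feasible set $D$ by solving tractable subproblems over it (see [12]). The simplicial algorithm of Kuno and Shiguro [15] is a particularly pure example. Each of its relaxations is a linear program over $D$ itself, so any structure of $D$ can be left to a specialized solver. The price is a rapidly growing list of simplices. They identify memory consumption as a critical problem of this and related algorithms, and suggest reverse search [1] as a possible remedy.

If the only aim is to traverse a given branch-and-bound tree, memory can be replaced by a modest amount of recomputation [6, 14]. However, subproblems can be used much more economically than in a tree. Outer approximation [10, 12] keeps the constraints it has discovered, and its number of iterations is bounded by the number of facets of $D$. The real question is therefore whether *any* method can combine few subproblems with little memory.

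Questions of this kind have been studied for convex problems since Woodworth and Srebro [21]. Marsden et al. [17] showed that superlinear memory is needed for optimal query complexity, and stronger trade-offs appear in [4, 18, 22]. Those results necessarily concern small memory, because the ellipsoid method makes polynomially many queries using a fixed polynomial amount of it. To our knowledge, no corresponding bound has been available for concave minimization with memory beyond that range.

In this paper, we answer the question in the negative. Let $D\subset[0,1]^n$ be full-dimensional and defined by $m$ inequalities with coefficients $0,\pm1$, and suppose it is accessible only through convex subproblems. With $O(mn)+n^{O(1)}$ bits, $mn^{O(1)}$ linear programs suffice for any concave objective; this is essentially classical. We prove the following for large $m$, the objective $\sum_i x_i(1-x_i)$ and absolute tolerance $1/2$.

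(i) For $0<\epsilon\le1/2$ and $(\log m)^2\le n\le m^{\epsilon/20}$, an algorithm with $m^{1-\epsilon}$ bits needs $m^{(\epsilon/10)\log n}$ subproblems in the worst case.

(ii) For an absolute constant $c>0$ and $(\log m)^2\le n\le m^c$, an algorithm with $m^c$ bits needs $m^{n^c}$ subproblems in the worst case.

The main result is (ii). It implies that, for every polynomial bound on memory, there are problems with polynomially many constraints that need $2^{n^c}$ subproblems, although polynomially many suffice with a larger polynomial memory. Both results allow randomization and unlimited computation between subproblems. They do not apply to algorithms that read the constraint matrix directly, and the constant $c$ is very small.

The proofs hide constraints behind passwords, which can be computed only from other hidden constraints. Hidden constraint problems were studied, without memory bounds, in [3]. The union bound over memory states is that of Borodin and Cook [5], and multiplying the cost across levels follows pebbling arguments [9, 16]. The additional difficulty here is that an optimal solution must contain its own derivation in only $n$ coordinates. We overcome it with linear secret sharing [13] and a local encoding of long strings. The encoding uses a mod 2 analogue of the super-assignments of Dinur et al. [8], together with the passage between independence and expansion due to Siegel [19] and Christiani et al. [7].

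In Section 2, we will fix the model and give the upper bounds. In Section 3, we will introduce locked constraints and prove (i). Section 4 develops the encoding, and Section 5 uses it to prove (ii). Some concluding remarks are given in Section 6.

## 2 Subproblems and outer approximation

Logarithms are to base 2. Let $\mathcal D(n,m)$ denote the family of polytopes

$$D=\{\mathbf x\in[0,1]^n\mid \mathbf{Ax}\le\mathbf b\}$$

with nonempty interior, where $\mathbf A$ has at most $m$ rows, its entries are in $\{0,\pm1\}$, and $\mathbf b$ is integral. For a known concave function $f$, we consider

$$\left|\begin{array}{ll}\text{minimize}& f(\mathbf x)\\ \text{subject to}&\mathbf x\in D.\end{array}\right.\tag{1}$$

An algorithm obtains information on $D$ only by *calls*. In a call, it chooses a convex function $g:\mathbb R^n\to\mathbb R$ and a closed convex set $\Gamma$, and submits

$$\left|\begin{array}{ll}\text{minimize}& g(\mathbf x)\\ \text{subject to}&\mathbf x\in D\cap\Gamma.\end{array}\right.\tag{2}$$

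It is told either that (2) is infeasible, or the lexicographically smallest optimal solution together with the set of inequalities tight there. The relaxation of [15] is the case where $g$ is linear and $\Gamma=\mathbb R^n$. The usual simplicial relaxation takes a simplex for $\Gamma$, and the ratio test of a simplex pivot takes a half-line.

An algorithm *with $S$ bits* carries a state in $\{0,1\}^S$ from one call to the next. Its next call is a function of the state, the number of the call and a random string fixed at the outset. The next state is a function of these and the answer. The output is a function of the final state and the random string. All these functions are arbitrary, and may depend on $n$, $m$ and $f$. The memory of the subproblem solver is not charged.

We use the following consequence of the equivalence of optimization and separation [11, Sections 6.4 and 6.5]. Given a rational point $\mathbf y$ and exact linear optimization over $D\in\mathcal D(n,m)$, one can either confirm $\mathbf y\in D$ or find a facet inequality violated by $\mathbf y$. The time and the number of calls are polynomial in $n$ and the encoding length of $\mathbf y$. Outer approximation can then be described as follows:

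```
algorithm outer_approximation
begin
    P := [0,1]^n;
    repeat
        select a vertex y of P minimizing f;
        if y is not in D then add to P a facet inequality of D violated by y
    until y is in D;
    output y
end;
```

**Proposition 2.1.** *For any concave $f$ and $D\in\mathcal D(n,m)$, problem (1) can be solved exactly, using only linear programs over $D$,*

*(a) with $mn^{O(1)}$ calls and $O(mn)+n^{O(1)}$ bits, or*

*(b) with $2^{O(n^2\log n)}$ calls and $n^{O(1)}$ bits.*

*Proof.* Each iteration of outer_approximation but the last adds a new row of $\mathbf{Ax}\le\mathbf b$, which takes $O(n)$ bits. The last point minimizes $f$ on $P\supset D$ and lies in $D$. By Cramer's rule, the coordinates of any vertex of $P$ or $D$ are fractions with a common denominator at most $n!$. This proves (a). For (b), test all such points of the cube for membership, and keep the best feasible one. □

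In the rest of the paper, the objective function is

$$f(\mathbf x)=\sum_{i=1}^n x_i(1-x_i).$$

We say that an algorithm *solves $\mathcal D(n,m)$* if, for each $D$ in the family, it returns with probability at least $1/2$ a point $\mathbf x\in D$ with $f(\mathbf x)<\min_D f+1/2$.

## 3 Locked constraints and memory

A *clause* forbids a pattern $\mathbf p\in\{0,1\}^I$ on a set $I$ of at least three variables. We identify it with the inequality

$$\sum_{i\in I}|x_i-p_i|\ge1,\tag{3}$$

which is linear on the cube. A formula with at most $m$ clauses thus defines a polytope $D\in\mathcal D(n,m)$, with the center of the cube in its interior.

If the formula is satisfiable, then $\min_D f=0$. Moreover, any $\mathbf x\in D$ with $f(\mathbf x)<1/2$ is at $\ell_1$-distance at most $2f(\mathbf x)<1$ from its nearest 0–1 vector. By (3), that vector satisfies the formula. Hence an algorithm solving $\mathcal D(n,m)$ finds satisfying assignments.

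A *locked formula* consists of public clauses and of clauses held in *cells*. A cell has a level $j\in\{0,\dots,h\}$, a name, a password, and a content that determines its clauses. Passwords at level 0 are empty. There is also a public family of at most $n$ *ports*. A port is a list of variables whose 0–1 values spell, by a public rule, a level, a name and a key. We require the pattern of every clause in a cell to include some port, and to spell there the level, name and password of that cell.

A *lookup* submits a level, a name and a key. If the key is the password of the named cell, the cell is *opened* and its content is returned. Otherwise the lookup fails.

### 3.1 Simulation of subproblems

A single subproblem might appear to unlock a long chain of cells. The next lemma limits this effect. Its proof is a centerpoint method (cf. [2]).

**Lemma 3.1.** *For large $n$, any call on a locked formula can be answered with at most $B=n^7$ adaptive lookups.*

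*Proof.* Let $\mathbf y\in[0,1]^n$. If a clause of a cell is violated or tight at $\mathbf y$, its pattern on the corresponding port is within $\ell_1$-distance one of $\mathbf y$. Two such patterns on one port differ in at most two places, so there are at most $n^2$ of them. Hence $n^3$ lookups find all clauses violated or tight at $\mathbf y$.

Order points lexicographically by $(g(\mathbf x),x_1,\dots,x_n)$, and denote the order by $\prec$. Each set $\{\mathbf x\mid\mathbf x\prec\mathbf y\}$ is convex. Let $\Gamma_0=\Gamma\cap[0,1]^n$, and suppose (2) has the answer $\mathbf x^*$. The set $\{\mathbf x\in\Gamma_0\mid \mathbf x\prec\mathbf x^*\}$ and the halfspaces (3) have no common point. By Helly's theorem, $\mathbf x^*$ is the least point of $\Gamma_0$ subject to at most $n$ of the clauses. There are at most $3^n$ possible clauses. We can therefore list, without lookups, a set $X\subset\Gamma_0$ of at most $(3^n+1)^n$ candidates containing $\mathbf x^*$.

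Again by Helly's theorem, there is a point $\mathbf y\in\operatorname{conv}(X)$ such that every convex set missing $\mathbf y$ contains at most $n|X|/(n+1)$ candidates. If $\mathbf y$ violates a clause, keep only the candidates satisfying that clause. Otherwise, record $\mathbf y$ as feasible and keep only the candidates preceding it. After $O(n^3)$ repetitions no candidate remains. The point $\mathbf x^*$ can be discarded only by being recorded. Thus the least recorded point is the answer, and (2) is infeasible if none was recorded. The total number of lookups is $O(n^6)$. □

### 3.2 Accumulation of costs

Suppose the passwords and contents are random. A *strategy* is a deterministic adaptive procedure for making lookups, fixed before they are drawn. It takes an *$(M,L)$-shortcut at level $j$* if, at some moment, it has opened more than $M$ distinct cells of level $j+1$ but at most $L$ distinct cells of level $j$.

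**Lemma 3.2.** *Let $q\ge1$ be an integer, $M\ge B$ and $L\ge3qM$. Suppose that, for each $j<h$, every strategy with at most $TB$ lookups takes an $(M,L)$-shortcut at level $j$ with probability at most $\delta$. Consider a deterministic algorithm with $S$ bits and at most $T$ calls, each carried out by at most $B$ lookups.*

*With probability at least $1-hT2^S\delta$, the following holds for all $j\le h$: any sequence of consecutive calls opening more than $M$ distinct cells of level $j$ has length at least $q^j$.*

*Proof.* Starting the algorithm at a given call number and in a given state defines a strategy. With the stated probability, none of these $T2^S$ strategies takes a shortcut at any level. Assume this event, and use induction on $j$. The case $j=0$ is trivial.

A sequence opening more than $M$ cells of level $j+1$ opens more than $L$ cells of level $j$. Cut it into pieces, ending a piece as soon as that piece has opened more than $M$ distinct cells of level $j$. A complete piece opens at most $M+B\le2M$ such cells, and the remainder opens at most $M$. Since $L\ge3qM$, there are at least $q$ complete pieces. Each has length at least $q^j$. □

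In applying this lemma, we fix the random string of the algorithm, bound its probability of success, and then average over the string. We also append one last call, in which the output is rounded and one cell of level $h$ is looked up with the name and key found in it.

### 3.3 Almost linear memory

**Theorem 3.3.** *Let $0<\epsilon\le1/2$, let $m$ be sufficiently large in terms of $\epsilon$, and let $(\log m)^2\le n\le m^{\epsilon/20}$. Any algorithm that solves $\mathcal D(n,m)$ with at most $m^{1-\epsilon}$ bits makes at least $m^{(\epsilon/10)\log n}$ calls in the worst case.*

*Proof.* Put

$$h=\lfloor(\log n)/3\rfloor,\quad q=\lceil m^{\epsilon/3}\rceil,\quad T=q^h-1,\quad \kappa=\lfloor\log(m/(2n))\rfloor,\quad\lambda=\lceil\log(101TB)\rceil.$$

Level $j$ has $2^{\kappa-j}$ cells, named by binary strings. For each cell of level $j+1$, draw a left and a right *share* uniformly from $\{0,1\}^\lambda$. Their sum mod 2 is its password. A uniformly random bijection assigns to each cell of level $j$ a parent at level $j+1$ and a side, left or right. The content of the cell consists of the parent's name, the side and the corresponding share. At level $h$ one uniformly random cell is marked, and each content says whether the cell is marked. All these choices are independent.

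Take a complete binary tree of height $h$. Each node of height $j$ has a port for level $j$ and, unless it is the root, $\lambda$ share variables. Public clauses make the key at each inner node the sum of the shares at its two children.

The clauses of a cell of level $j<h$ apply to each node of height $j$ whose port spells this cell and its password. They require the node to be on the prescribed side, its share variables to equal the share, and the node above it to carry the parent's name. An unmarked cell of level $h$ forbids the root to spell its name and password.

The descendants of the marked cell give a satisfying assignment. Conversely, by induction from the leaves, all keys in a satisfying assignment are correct. The root then spells the marked cell and its password. For large $m$, there are at most $2^{h+1}(\kappa+2\lambda)\le n$ variables and $n2^\kappa+4n\le m$ clauses. We pad with unused variables.

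Let $N=\lceil m^{1-\epsilon}\rceil$, $M=2N$ and $L=3qM$, so that $M\ge B$. Fix a strategy with at most $TB$ lookups and a level $j<h$. Until a cell of level $j+1$ or both of its children have been opened, its password is conditionally uniform on the values not yet tried. Hence the probability of $N$ successful guesses of such passwords is at most

$$\left(\frac{TB}{2^\lambda-TB}\right)^N\le100^{-N}.\tag{4}$$

Next, condition on everything except the bijection at level $j$. Each of the first $L$ cells opened at this level is the sibling of an earlier one with conditional probability at most $2L/2^{\kappa-h}$. The probability of obtaining $N$ sibling pairs is thus at most

$$\binom LN\left(\frac{2L}{2^{\kappa-h}}\right)^N\le\left(\frac{6L^2}{N2^{\kappa-h}}\right)^N\le100^{-N},$$

because $L^2/(N2^{\kappa-h})=O(q^2Nn^2/m)=O(m^{-7\epsilon/30})$. Lemma 3.2 therefore applies with $\delta=2\cdot100^{-N}$, and $hT2^S\delta=o(1)$.

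Consequently, with probability $1-o(1)$, a run of at most $T$ calls opens at most $M$ cells of level $h$. The marked cell is among the first $M$ opened there with probability at most $M/2^{\kappa-h}=o(1)$. An algorithm making at most $T-1$ calls, besides the appended one, thus succeeds with probability $o(1)$. Finally, $T-1\ge m^{(\epsilon/10)\log n}$ for large $m$. □

The dimension of this construction doubles at every level, which limits $h$ to $\log n$. To obtain more levels, we need a solution whose derivation has the same width at all levels. The encoding in the next section provides one.

## 4 Local encoding of long strings

A *chain* on a finite set $X$ is a vector $\mu\in\mathbb F_2^X$. The elements of its support are its *atoms*, and their number $|\mu|$ is its *size*. For a map $\theta$ on $X$, the image $\theta_*\mu$ is obtained by summing $\mu$ over the fibers of $\theta$. Note that $|\theta_*\mu|\le|\mu|$, and that atoms may cancel.

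Fix $d=2^{17}$ and $c_0=10^5$. Let $K$, $b$ and $Q=2^b$ be positive integers such that $d$ divides $b$ and

$$16K\le Q^{1/(2d)}.\tag{5}$$

For $i\ge-17$, put $\Sigma_i=\{0,1\}^{2^ib}$. Then $|\Sigma_i|\ge(16K)^2$, and each element of $\Sigma_{i+1}$ consists of two halves in $\Sigma_i$. Elements of $\Sigma_0$ are called *words*.

### 4.1 Operations and fingerprints

For $i\le0$, any map $\Sigma_i^2\to\Sigma_i$ is an *operation of order $i$*. For $i\ge1$, such a map is an operation of order $i$ if it is computed by a straight-line program of at most $c_0$ instructions. Each instruction applies an operation of order $i-1$ to input halves or earlier results, and two of the results are the halves of the output. Addition mod 2, the projections and the zero map are operations of every order.

A random map is *$K$-wise independent* if its values at any $K$ or fewer distinct points are independent and uniform.

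**Lemma 4.1.** *Let $|Y|\ge(16K)^2$ and $|X|\le|Y|^{R/8-1}$, and let $(G_1,\dots,G_R):X\to Y^R$ be $K$-wise independent. With probability at least $1-2/|Y|$,*

$$\sum_{r=1}^R|G_r(Z)|\ge\tfrac34R|Z|\qquad\text{for all }Z\subset X\text{ with }|Z|\le K.$$

*Proof.* Fix $Z$ of size $k\le K$, and reveal the $Rk$ values in turn. Each repeats an earlier value of the same map with probability at most $K/|Y|$. The probability of $Rk/4$ or more repetitions is at most $2^{Rk}(K/|Y|)^{Rk/4}\le|Y|^{-Rk/8}$. Summing over all $Z$ gives at most $\sum_{k\ge1}|Y|^{-k}\le 2/|Y|$. □

**Lemma 4.2.** *For every $i\ge-17$:*

*(a) there is a $K$-wise independent random operation of order $i$;*

*(b) there are operations $\pi_1,\dots,\pi_{24}$ of order $i$ such that, for every chain $\mu$ on $\Sigma_i^2$ with $|\mu|\le K$, the average of $|\pi_{r*}\mu|$ over $r$ is at least $|\mu|/2$.*

*Proof.* We first show that (a) implies (b). Draw 24 independent operations, and fix an outcome satisfying Lemma 4.1. Let $Z$ be the support of $\mu$. At least $2|\pi_r(Z)|-|Z|$ values have exactly one preimage in $Z$, and these are atoms of $\pi_{r*}\mu$. Averaging gives (b).

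For $i\le0$, (a) is trivial. Let $i\ge1$, and assume both statements for order $i-1$. For the four input halves $y=(y_1,\dots,y_4)$ and $\rho\in\{1,\dots,24\}^3$, define

$$H_\rho(y)=\pi_{\rho_3}(\pi_{\rho_2}(\pi_{\rho_1}(y_1,y_2),y_3),y_4).$$

Let $\mu$ be a nonzero chain of size at most $K$. Applying (b) three times, each time to a nonzero slice obtained by fixing the remaining coordinates, shows that some $H_{\rho*}\mu$ is nonzero. In other words, the incidence vectors of the sets $\{(\rho,H_\rho(y))\}_\rho$ are linearly independent over $\mathbb F_2$ for any $K$ distinct inputs $y$.

Now take independent $K$-wise independent operations $G_\rho$ of order $i-1$. The map

$$y\mapsto\sum_\rho G_\rho(H_\rho(y),H_\rho(y))\pmod 2$$

is $K$-wise independent, since its values at $K$ points are a surjective linear image of independent uniform values. Use two independent copies for the two output halves. The program has at most $7\cdot24^3\le c_0$ instructions. □

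For $i\ge1$ and $r\in\mathcal R=\{1,\dots,24\}^{17}$, define the *fingerprint* $\phi_r:\Sigma_i\to\Sigma_{i-17}$ by 17 successive halvings. Each applies to the two current halves the operation of Lemma 4.2(b) selected by the next entry of $r$.

Let $\mu$ be a chain on $\Sigma_i\times Y$, where $Y$ is any finite set, and suppose each slice with a fixed $Y$-coordinate has size at most $K$. Applying Lemma 4.2(b) to each slice gives

$$\frac1{|\mathcal R|}\sum_{r\in\mathcal R}|(\phi_r\times\mathrm{id})_*\mu|\ge\frac{|\mu|}d.\tag{6}$$

In particular, a nonzero chain of size at most $K$ remains nonzero under some choice of fingerprints on any given coordinates.

We regard an element of $\Sigma_i$ as $d$ *slots*, each in $\Sigma_{i-17}$. Clearing a given slot of $y$, and overwriting a given slot of $y$ with $\phi_r(y')$, are operations of order $i$. This follows by induction on the number of halvings: halve $y'$ once, continue on the appropriate half of $y$, and copy its other half.

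### 4.2 Diagrams and their refinement

A *state of order $i$* is an element $(y_1,\dots,y_d)$ of $\Sigma_i^d$, and its components are *blocks*. A *step* replaces one block by the result of an operation of order $i$ on two blocks. It involves at most three blocks.

A *diagram of order $i$* is a finite digraph, possibly with loops, each of whose arcs carries a step. Its size is the number of nodes and arcs. A *solution* assigns a state $y^u$ to each node $u$, with $y^w=\gamma(y^u)$ for each arc $(u,w)$ with step $\gamma$. A *pseudo-solution* assigns a chain $\nu_u$ of states to each node, with $\nu_w=\gamma_*\nu_u$ for each arc. Its *width* is $\max_u|\nu_u|$.

The following lemma halves the length of the states, while increasing the size of the diagram by a factor independent of $K$.

**Lemma 4.3.** *There is an absolute constant $C$ with the following property. For every diagram $G$ of order $i\ge1$, there is a diagram $G'$ of order $i-1$ and at most $C$ times the size. Each node $u'$ of $G'$ has a parent $p(u')$ in $G$ and a map $\theta_{u'}:\Sigma_i^d\to\Sigma_{i-1}^d$, and the following hold.*

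*(a) If $(y^u)$ is a solution of $G$, then $(\theta_{u'}(y^{p(u')}))$ is a solution of $G'$.*

*(b) If $(\nu'_{u'})$ is a pseudo-solution of $G'$ of width at most $\Lambda\le K/C$, there is a pseudo-solution $(\nu_u)$ of $G$ of width at most $C\Lambda$ such that $\nu'_{u'}=(\theta_{u'})_*\nu_{p(u')}$ for all $u'$.*

*(c) There are disjoint sets $V(u,a)$ of nodes with parent $u$, for $a=1,\dots,d$, such that the first two blocks of $\theta_{u'}(y)$ are the halves of $y_a$ whenever $u'\in V(u,a)$. In (b), the halves of block $a$ of any atom of $\nu_u$ are the first two blocks of an atom of $\nu'_{u'}$ for some $u'\in V(u,a)$.*

*Proof.* Let $J$ be a list of at most three distinct block indices, and let $\mathbf r=(r_a)_{a\notin J}$ with $r_a\in\mathcal R$. Define the *summary*

$$\sigma_{J,\mathbf r}(y)=\big((y_a)_{a\in J},\ (\phi_{r_a}(y_a))_{a\notin J}\big).$$

We store it in a state of order $i-1$ as follows. The first eight blocks form four registers in $\Sigma_i$. The first $|J|$ registers hold the $y_a$ for $a\in J$. Slot $a$ of the fourth register holds $\phi_{r_a}(y_a)$ for $a\notin J$. All other places are zero. We call a state with this pattern of zeros *formatted*.

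Since $d-8\ge c_0$, an operation of order $i$ on the registers can be carried out by a bounded number of steps of order $i-1$. We run its program in the remaining blocks, copy the result, and clear those blocks again.

The diagram $G'$ has a node $(u,J,\mathbf r)$, with parent $u$ and map $\sigma_{J,\mathbf r}$, for every node $u$ of $G$ and every $J,\mathbf r$. These nodes are joined by three kinds of paths, with new interior nodes.

1. A closed path at $(u,J,\mathbf r)$ clears all places that are zero in a formatted state.
2. For nonempty $J$ with last index $a$, and each $r_a\in\mathcal R$, a path leads to $(u,J\setminus a,(\mathbf r,r_a))$. It writes $\phi_{r_a}(y_a)$ into slot $a$ and clears the register of $y_a$.
3. For each arc $(u,w)$ of $G$, let $J$ list the blocks involved in its step. For each $\mathbf r$, a path from $(u,J,\mathbf r)$ to $(w,J,\mathbf r)$ performs that step on the registers.

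An interior node has the same parent as the start of its path. Its map is the summary followed by the preceding steps. The number of paths per node or arc of $G$, and their lengths, are bounded by absolute constants. This proves the size bound and (a). We also take $C\ge\max\{2d^d,|\mathcal R|^d\}$.

For (b), the closed paths show that all atoms at the nodes $(u,J,\mathbf r)$ are formatted. Fix $u$. Put $V(u,a)=\{(u,(a),\mathbf r)\}_{\mathbf r}$, and let $Z_a\subset\Sigma_i$ be the set of first registers of the atoms at these nodes. Then $|Z_a|\le|\mathcal R|^{d-1}\Lambda\le K$.

Let $E=\mathbb F_2^{\mathcal R\times\Sigma_{i-17}}$, and define the linear map $\Phi\mu=(\phi_{r*}\mu)_{r\in\mathcal R}\in E$. The chains at the nodes $(u,\emptyset,\mathbf r)$ together form a tensor $\tau\in E^{\otimes d}$. By the paths of the second kind, every fiber of $\tau$ along axis $a$ lies in the subspace $E_a=\Phi(\mathbb F_2^{Z_a})$. Since this holds for all axes,

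$$\tau\in E_1\otimes\cdots\otimes E_d,$$

as is seen by extending a basis of each $E_a$ to a basis of $E$. Hence there is a chain $\nu_u$ on $Z_1\times\cdots\times Z_d$ such that

$$(\sigma_{\emptyset,\mathbf r})_*\nu_u=\nu'_{(u,\emptyset,\mathbf r)}\qquad\text{for all }\mathbf r.\tag{7}$$

Its support already gives (c).

Apply (6) to the $d$ axes in turn. This is allowed because, when axis $a$ is treated, every slice along it is supported on $Z_a$. By (7), we obtain $|\nu_u|\le d^d\Lambda$.

Now compare $(\sigma_{J,\mathbf r})_*\nu_u$ with $\nu'_{(u,J,\mathbf r)}$. By (7) and the paths of the second kind, they have the same image under every choice of fingerprints on the blocks in $J$. Their sum has size at most $(d^d+1)\Lambda\le K$, so it is zero by (6). The required equality at interior nodes follows by taking images along the paths.

Finally, let $(u,w)$ be an arc of $G$ with step $\gamma$. The paths of the third kind show that $\gamma_*\nu_u$ and $\nu_w$ have the same image under $\sigma_{J,\mathbf r}$ for every $\mathbf r$. They therefore agree under every choice of fingerprints on all blocks. Their sum has size at most $2d^d\Lambda\le K$, and so it is zero. □

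Let $v\ge1$ and $s=2^v$, and let $F_2,\dots,F_d$ be operations of order $v$. A *seed* is a state of the form

$$z=(y,F_2(y,y),\dots,F_d(y,y)),\qquad y\in\Sigma_v.$$

Its last $d-1$ blocks consist of $s'=(d-1)s$ words $z_1,\dots,z_{s'}$. A *symbol* is an element of $\{1,\dots,s'\}\times\Sigma_0$, and the symbols of $z$ are the pairs $(\ell,z_\ell)$.

A *label* of a diagram is a pair consisting of a node and a state. We view a solution as a set of labels, and a pseudo-solution as a chain on the set of labels.

**Proposition 4.4.** *Suppose $C^vL\le K$. There is a diagram $G_0$ of order 0 and size at most $dC^v$, in which each label is said to* expose *at most two symbols, such that:*

*(a) each seed determines a solution, whose labels, called the labels of the seed, expose only symbols of that seed;*

*(b) if a pseudo-solution is supported on a set $A$ of at most $L$ labels, then each of its atoms is a label of some seed all of whose symbols are exposed by $A$.*

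*Proof.* Start with the diagram of order $v$ having one node and the $d-1$ loops $y_a:=F_a(y_1,y_1)$, $a=2,\dots,d$. Its solutions are the seeds. The atoms of any pseudo-solution lie in the range of each loop, so they are seeds too. Apply Lemma 4.3 $v$ times to obtain $G_0$.

Say that each block of the initial node *tracks* itself. If block $a$ of a node $u$ tracks a segment of the initial state, let the first two blocks of each node in $V(u,a)$ track the two halves of that segment. A label of $G_0$ exposes $(\ell,\alpha)$ if one of its blocks tracks the word $z_\ell$ and has the value $\alpha$. Then (a) follows from Lemma 4.3(a) and (c).

For (b), lift the pseudo-solution $v$ times by Lemma 4.3(b). This is possible because $C^vL\le K$. We obtain a chain $\nu$ of seeds whose images are the given chains. Each given atom is therefore a label of some atom of $\nu$. Repeated use of Lemma 4.3(c) shows that every symbol of every atom of $\nu$ is exposed by $A$. □

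The essential point is that $L$ may be far larger than the size of $G_0$.

## 5 Stretched-exponential lower bound

Let $m$ be large, and let $q$ be the largest power of two with $q^{25d^2}\le m$. Assume

$$(\log m)^2\le n\le q^{1/7}.\tag{8}$$

Let $v$ be the largest integer with $C_1^v\log q\le n$, where $C_1\ge dC$ is an absolute constant specified below. Since $n/\log q\ge\sqrt n$, we have

$$s=2^v\ge n^{c_1}/2,\qquad c_1=1/(2\log C_1).\tag{9}$$

Put

$$Q=q^{12d},\quad K=q^5,\quad L=q^4,\quad M=q^2,\quad h=s/8,\quad T=q^{h-1}-1,\quad\lambda=(h+1)\log q.$$

Then (5) holds, $C^vL\le K$ and $B\le q$. In particular $TB\le q^h$, so (4) holds for every $N\ge1$.

### 5.1 Construction of the instances

At each level $j<h$, declare each symbol *alive* with probability $Q^{-1/(dh)}$ and *dead* otherwise, all independently. A seed *survives* if all its symbols are alive at all these levels.

**Lemma 5.1.** *The operations $F_2,\dots,F_d$ can be chosen so that:*

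*(a) any $k\le K$ seeds have at least $3ks'/4$ distinct symbols in total;*

*(b) with probability at least $9/10$, some seed survives.*

*Proof.* Draw the operations independently by Lemma 4.2(a). Since $s\le s'/8-1$, Lemma 4.1 with $X=\Sigma_v$, $Y=\Sigma_0$ and $R=s'$ gives (a) with probability $1-o(1)$.

A symbol is alive at all levels with probability $\beta=Q^{-1/d}$. Let $\chi$ be the number of surviving seeds. Over both sources of randomness,

$$\mathbb E\chi=Q^s\beta^{s'}=Q^{s/d}.$$

The words of two different seeds are independent and uniform. Both seeds thus survive with probability $(\beta^2+(\beta-\beta^2)/Q)^{s'}$. By Chebyshev's inequality,

$$\Pr[\chi=0]\le Q^{-s/d}+\left(1+\frac1{\beta Q}\right)^{s'}-1=o(1).$$

By Markov's inequality, some choice of the operations satisfies both (a) and (b). □

Fix such operations and the diagram $G_0$ of Proposition 4.4. Let $t$ be its number of nodes, $U$ its set of labels, and $W\subset\mathbb F_2^U$ the linear space of its pseudo-solutions. A label is alive at level $j$ if all symbols it exposes are alive at that level, and is dead otherwise.

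Each level has one cell for each label. For each $j<h$ and $\omega'\in U$, draw independently:

- a uniform password $P_{j+1}(\omega')\in\mathbb F_2^\lambda$;
- a *mask* $Y_{j,\omega'}:U\to\mathbb F_2^\lambda$, whose $\lambda$ coordinates are independent and uniform in $W^\perp$.

The *share of $\omega$ for $\omega'$* at level $j$ is

$$\begin{cases}Y_{j,\omega'}(\omega)+P_{j+1}(\omega')&\text{if }\omega=\omega',\\ Y_{j,\omega'}(\omega)&\text{otherwise.}\end{cases}$$

For $j<h$, the content of cell $\omega$ gives the status at level $j$ of the symbols it exposes. If $\omega$ is alive, the content also gives its shares for all $\omega'$. Cells of level $h$ are empty.

The formula has a state $\mathbf a_\xi\in\Sigma_0^d$ for each node $\xi$ of $G_0$, keys $\mathbf k_{j,\xi}\in\mathbb F_2^\lambda$ for $1\le j\le h$, and share variables $\mathbf y_{j,\xi,\xi'}\in\mathbb F_2^\lambda$ for $0\le j<h$. Keys at level 0 are empty. The port $(\mathbf a_\xi,\mathbf k_{j,\xi})$ spells level $j$, the name $(\xi,\mathbf a_\xi)$ and the key $\mathbf k_{j,\xi}$.

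The public clauses forbid every pattern of states inconsistent with an arc of $G_0$. Using auxiliary partial sums, they also impose

$$\mathbf k_{j+1,\xi'}=\sum_\xi\mathbf y_{j,\xi,\xi'}\pmod2.\tag{10}$$

The clauses of the cell $\omega=(\xi,\alpha)$ at level $j<h$ are as follows.

- If $\omega$ is dead, one clause forbids $(\mathbf a_\xi,\mathbf k_{j,\xi})=(\alpha,P_j(\omega))$.
- If $\omega$ is alive, then for each $\omega'=(\xi',\alpha')$ there are $\lambda$ clauses. They require $\mathbf y_{j,\xi,\xi'}$ to equal the share of $\omega$ for $\omega'$ whenever $(\mathbf a_\xi,\mathbf k_{j,\xi})=(\alpha,P_j(\omega))$ and $\mathbf a_{\xi'}=\alpha'$. When $\xi'=\xi$, only $\alpha'=\alpha$ is needed.

There are at most $tdb+3ht^2\lambda$ variables, where $t\le dC^v$ and $b=12d\log q$. We choose $C_1$ so that this bound is at most $C_1^v\log q\le n$, and pad with unused variables. The number of ports is at most $n$. The number of clauses is at most

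$$nQ^{2d}+4n+h|U|(|U|\lambda+1)\le7nQ^{2d}\le m.$$

We have thus obtained a random locked formula, whose polytope belongs to $\mathcal D(n,m)$.

**Lemma 5.2.** *If some seed survives, the formula is satisfiable. In any satisfying assignment, all keys are the correct passwords.*

*Proof.* The labels of a solution of $G_0$ form a vector in $W$. Every mask sums to zero over them. Hence, if $\omega'$ is one of these labels, their shares for $\omega'$ sum to $P_{j+1}(\omega')$.

The labels of a surviving seed are alive at all levels, by Proposition 4.4(a). Together with the correct keys and shares, they satisfy the formula.

Conversely, the states of a satisfying assignment form a solution. If its keys at level $j$ are correct, then its labels are alive at that level and its share variables are correct. By (10), its keys at level $j+1$ are correct. The claim follows by induction. □

### 5.2 Exclusion of shortcuts

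**Lemma 5.3.** *Let $j<h$ and $N\ge1$. A strategy with at most $TB$ lookups takes a $((t+1)(N-1),L)$-shortcut at level $j$ with probability at most $2\cdot100^{-N}$.*

*Proof.* Stop the strategy before it opens more than $L$ distinct cells of level $j$. Let $A$ be the current set of alive labels opened at this level. Call $\omega'$ *earned* if it is an atom of some pseudo-solution supported on $A$. We bound the numbers of unearned and earned cells separately.

*Unearned cells.* Condition on everything except the masks $Y_{j,\omega'}$ and the passwords $P_{j+1}(\omega')$. These pairs are independent for different $\omega'$. About each pair, the strategy has seen only the shares held by $A$ and the outcomes of its guesses.

If $\omega'$ is not earned, the unit vector of $\omega'$ is orthogonal to $W\cap\mathbb F_2^A$. It therefore agrees on $A$ with some $\eta\in W^\perp$. For any $\mathbf p\in\mathbb F_2^\lambda$, add $\mathbf p$ to the password and $\eta(\cdot)\mathbf p$ to the mask. This preserves their joint distribution and all shares held by $A$.

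Thus the password of a cell that is neither earned nor opened is conditionally uniform on the values not yet tried. By (4), with probability at least $1-100^{-N}$, fewer than $N$ cells of level $j+1$ are opened before being earned.

*Earned cells.* Now condition on everything except the statuses of the symbols at level $j$. The strategy learns a status only by opening, at level $j$, a label that exposes the symbol. At most $2L$ symbols are exposed, and we reveal them one at a time.

Call a seed *complete* if all its symbols have been exposed and are alive at level $j$. By Proposition 4.4(b), every earned label belongs to a complete seed. Each seed has $t$ labels, so it suffices to show that $N$ seeds become complete with probability at most $100^{-N}$.

Call a seed *critical* from the moment that $s'/2$ of its symbols have been exposed. At most $L$ seeds become critical. Otherwise, Lemma 5.1(a) applied to $L+1$ of them would give

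$$\tfrac34(L+1)s'\le2L+\tfrac12(L+1)s',$$

which is impossible because $s'>8$. Number the critical seeds in order of appearance, breaking ties by a fixed rule.

Fix a set $I$ of $N$ numbers in $\{1,\dots,L\}$. Call a symbol *watched* if, just before it is revealed, it belongs to a critical seed with number in $I$. Whether a symbol is watched is decided before its status is known.

Suppose the seeds numbered by $I$ all become complete. They have at least $3Ns'/4$ distinct symbols. An unwatched one is among the first $s'/2$ exposed symbols of one of these seeds, so at most $Ns'/2$ are unwatched. Hence there are at least $Ns'/4$ watched symbols, and all of them are alive. This has probability at most

$$Q^{-Ns'/(4dh)}=Q^{-2N(d-1)/d}\le Q^{-N}.$$

Summing over $I$ gives at most $(L/Q)^N\le100^{-N}$.

Outside the two exceptional events, at most $(N-1)+t(N-1)$ cells of level $j+1$ are opened. □

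### 5.3 Main theorem

**Theorem 5.4.** *There are absolute constants $c>0$ and $m_0$ such that the following holds whenever $m\ge m_0$ and $(\log m)^2\le n\le m^c$. Any algorithm that solves $\mathcal D(n,m)$ with at most $m^c$ bits makes at least $m^{n^c}$ calls in the worst case.*

*Proof.* Since $q\ge m^{1/(25d^2)}/2$, we can choose $c<c_1$ so that $m^c\le q^{1/7}$ for large $m$. Then (8) holds, and the memory satisfies $S\le q$.

Suppose the algorithm makes at most $T-1$ calls, and append the final lookup. By Lemmas 5.1(b) and 5.2, it opens a cell of level $h$ with probability at least $(9/10)(1/2)=0.45$.

Now fix its random string. We have $B\le M$, $3qM\le L$ and $(t+1)(q-1)\le M$. Lemma 5.3 with $N=q$ shows that Lemma 3.2 applies with $\delta=2\cdot100^{-q}$. Moreover, $hT\le q^h\le2^n$, so

$$hT2^S\delta\le2^{n+q+1}100^{-q}=o(1).$$

The run has fewer than $q^{h-1}$ calls. Hence, with probability $1-o(1)$, it opens at most $M\le L$ cells of level $h-1$.

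If such a run opens a cell of level $h$, it takes a $(0,L)$-shortcut. The entire run, from its fixed initial state, is a single strategy. By Lemma 5.3 with $N=1$, this happens with probability at most $0.02$. Averaging over the random string, a cell of level $h$ is opened with probability at most $0.02+o(1)$, a contradiction.

Finally, $h=s/8$ and (9) give $T-1\ge q^{h-2}\ge m^{n^c}$ for large $m$. □

**Corollary 5.5.** *Let $a\ge1$ be a constant, let $n$ be sufficiently large, and put $m=\lceil n^{a/c}\rceil$. The family $\mathcal D(n,m)$ can be solved exactly with polynomially many linear programs and polynomial memory. Any algorithm solving it with at most $n^a$ bits makes at least $2^{n^c}$ calls in the worst case.*

*Proof.* Apply Proposition 2.1(a) and Theorem 5.4. □

## 6 Conclusion

We have shown that, when the feasible set is accessed through convex subproblems, the demand for memory belongs to concave minimization itself. In the stated ranges of $n$, polynomially many calls require memory $m^{1-o(1)}$, which outer approximation nearly matches. Reducing the memory to $m^c$ raises the number of calls to a stretched exponential in $n$. No choice of subdivision rule, convex relaxation, local search or enumeration order within the model avoids this, and reverse search is no exception. By Proposition 2.1(b), the number of calls needed with polynomial memory is never more than exponential in a polynomial of $n$.

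These are worst-case results on specially constructed polytopes. They count calls rather than arithmetic operations, and outer approximation may spend exponential time between calls.

Two questions remain. The first is quantitative: we do not know whether the stretched-exponential bound persists up to memory $m^{1-\epsilon}$, or whether it can be raised to $m^{\Omega(n)}$. The second is whether a comparable bound holds when the rows of $\mathbf A$ can be read directly. Passwords are then useless, and a different argument would be needed.
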